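# The Price of Reuse: Computational Limits of Rich Predictors for Many Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that outputs a distribution over $k$ types is meant to be learned once and used for many binary decisions. Amit, Reingold and Rothblum showed that accurate subgroup decision rates and low loss can each be obtained efficiently, though not always together. We determine what each guarantee costs on its own when one predictor must serve many losses.

For **loss minimization** over all two-action losses with error $\varepsilon$, the time complexity is $k^{\tilde\Theta(1/\varepsilon)}$. The lower bound assumes the hardness of sparse noisy parity, and holds against benchmarks that read a single feature. It applies to the learning task itself, whether or not the learner attempts to calibrate. The upper bound holds for the exact loss-minimizing rule.

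For **decision rates**, assuming only one-way functions, no polynomial-time learner achieves any constant error below $1/2$. This holds for a polynomial-size list of losses given in advance, a setting in which auditing and loss minimization are both easy. The constant is optimal for our groups, since a predictor that ignores the features approaches it.

## 1 Introduction

Consider a hospital that trains one model to output a distribution over $k$ diagnoses. One department uses it to decide on a scan, another on a prescription, and a third on admission. Each department has its own loss function and takes the action that looks best under the prediction. The hospital would like two guarantees for every department. Its decisions should be about as good as any simple rule. They should also reach each subpopulation at about the rate they would under the true probabilities.

Amit, Reingold and Rothblum [ARR25] introduced the second guarantee. They proved that accurate rates can conflict computationally with calibration and with loss minimization, and gave algorithms for each goal in isolation. Their case for rich predictions rests on reuse, and here their algorithms leave two gaps.

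First, their predictor for all losses needs full multi-calibration, which costs time exponential in $k$. Their faster alternatives restrict the types or the losses. Second, their predictor for all decision rules needs only multi-accuracy, but assumes that every individual has a deterministic type. We settle both questions, up to logarithmic factors in the exponent for the first.

**Setting.** Let $\mathcal Y$ be the set of distributions over $[k]$. Nature consists of a distribution over individuals $x$ and a predictor $R^*:\mathcal X\to\mathcal Y$. The learner sees rich examples $(x,R^*(x))$ and outputs a possibly randomized predictor $\tilde R$. For a loss $\ell:[k]\times\{0,1\}\to[0,1]$, the rule $\rho^*_\ell(y)$ selects the action with smaller expected loss under $y$.

We call $\tilde R$ an *$(\mathcal H,\varepsilon)$-omnipredictor* [GKR+22] if, for every such $\ell$, the expected loss of $\rho^*_\ell\circ\tilde R$ exceeds that of the best $h\in\mathcal H$ by at most $\varepsilon$. We call it *$(\mathcal C,\varepsilon)$-multi-accurate-on-decision* (MAD) for a rule $\rho$ [ARR25] if every group $S\in\mathcal C$ satisfies

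$$\big|\mathbb E[\rho(\tilde R(x))\mid x\in S]-\mathbb E[\rho(R^*(x))\mid x\in S]\big|\le\varepsilon .$$

### 1.1 Our contributions

**Reuse vs. decision-accuracy.** If one-way functions exist, no efficient learner can be MAD for a given polynomial-size list of loss-minimizing rules with any constant error below $1/2$. All the groups have mass $1/2$. Thus no efficient learner improves on ignoring the individual.

**Reuse vs. loss minimization.** Under the sparse learning-parity-with-noise (LPN) assumption, omniprediction requires time $k^{\Omega(1/(\varepsilon\log^{3/2}(1/\varepsilon)))}$. In particular, no learner runs in time $f(\varepsilon)\cdot\mathrm{poly}(k)$ for any function $f$. This holds with two actions, rich labels and single-feature benchmarks.

**A matching positive result.** Time $k^{O(\log^2(1/\varepsilon)/\varepsilon)}$ suffices, even when decision makers apply the discontinuous rule $\rho^*_\ell$ exactly.

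| Guarantee | One known loss | Polynomially many known losses | All losses |
|---|---|---|---|
| Loss minimization | polynomial | polynomial [ARR25] | $k^{\tilde\Theta(1/\varepsilon)}$ (Theorems D.1, E.1) |
| Decision-accuracy | polynomial (Remark C.3) | infeasible below $1/2$ (Theorem C.1) | infeasible below $1/2$ |

*Table 1: The time needed to learn one predictor, for explicitly listed groups and benchmarks.*

**Implications for fairness.** In the algorithms of [ARR25], rates are the cheap guarantee and utility is the expensive one. For general Natures this order is reversed. A regulator can publish a list of rate requirements that is easy to check, and that Nature satisfies, but that no efficient learner can meet with one predictor.

## 2 Related work

**Multi-class omniprediction.** Omnipredictors were introduced in [GKR+22]. Recent work determines their statistical cost for a fixed number of classes and continuous actions [HTY26, ROK26]. With two actions, polynomially many samples suffice [ZKS+21, ARR25], so the remaining question is running time.

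**Hardness of auditing.** Gopalan, Hu and Rothblum [GHR24] show that auditing decision calibration is hard. For auditing projected smooth calibration with error $\alpha$, they give time $k^{O(1/\alpha)}$ and conditionally rule out $k^{O(\log^{0.99}(1/\alpha))}$. This is the closest earlier work on utility.

Auditing bounds do not imply learning bounds. A constant predictor can be calibrated, as Tang et al. [TWWZ25] point out, and an omnipredictor need not be calibrated at all [CGK+26]. Our reduction uses the correlation between majority and parity, as do hardness results for agnostic halfspace learning [KKMS08, Dan16]. The new difficulty is that the learner chooses the points to which the halfspace is applied.

**Low-degree calibration and noise.** For suitably softened decision rules, a $k^{O(1/\varepsilon)}$ upper bound can be derived from low-degree calibration [GKSZ22], polynomial approximation [GHR24] and loss outcome indistinguishability [GHK+23]. We follow that route. Adding noise before best-responding is also a known idea [GSTT26, ROK26]. Our addition is a noise distribution that turns every exact threshold into an approximate polynomial of degree $\tilde O(1/\varepsilon)$, independent of $k$.

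**Hardness of generation.** A MAD predictor is an outcome-indistinguishable generative model [DKR+22] whose outcomes are rich labels. Farina and Perdomo [FP26] learn such models when a distribution with prescribed statistics can be constructed efficiently. Signatures were used to prove hardness of generation for private synthetic data [DNR+09, UV11] and for inverse uniform generation [DDS15]. We borrow that idea. Here group constraints take the place of privacy, and the optimal constant comes from a direct argument that needs no PCP.

## 3 Overview of results and techniques

### 3.1 Reuse vs. decision-accuracy

*Example.* One lender approves an applicant only if type $1$ is nearly impossible, and another only if type $2$ is. Suppose Nature makes each applicant certainly one of the two, in equal numbers. Predicting the average gives both lenders an approval rate of $0$ instead of $1/2$. Accurate rates therefore force the predictor to commit. With many rules, its commitments must also fit together.

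**Theorem 3.1** (Informal, see Theorem C.1). *If one-way functions exist, then learning a predictor that is MAD for polynomially many known losses is infeasible for every constant error below $1/2$.*

*Proof overview.* The label of $x$ lists all small pieces of an encoded signature on $x$. The rules test three things: that the predicted pieces agree on overlaps, that few candidates are offered for each piece, and that the message matches the individual's group. From a prediction that passes with probability noticeably above $1/2$, we decode a signed message correlated with $x$. For a fresh $x$, this is a forgery. ∎

### 3.2 Reuse vs. loss minimization

**Theorem 3.2** (Informal, see Theorem D.1). *Under sparse LPN, learning an omnipredictor takes time $k^{\tilde\Omega(1/\varepsilon)}$.*

*Proof overview.* An individual specifies $d\approx1/\varepsilon$ positions of a secret string. The label records these positions and a noisy parity of the secret bits there. Suppose the learner reports the positions correctly and reports a fair coin for the parity. For a loss that depends on the secret, the best response is then the negated majority of those bits. Majority has correlation about $1/\sqrt d$ with parity, so this response loses to a constant action.

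The learner could escape by distorting the positions, and changing one of the $d$ is enough. Most of the proof rules this out. We encode the positions with an expander code, so that a local distortion must spread. We also attach a sketch in which every bit of the codeword has weight $1/\sqrt d$ instead of $1/d$, so that a spread distortion costs loss. ∎

### 3.3 A matching positive result

**Theorem 3.3** (Informal, see Theorem E.1). *An omnipredictor for the exact loss-minimizing rules can be learned in time $k^{\tilde O(1/\varepsilon)}$.*

*Proof overview.* We report, essentially, the empirical distribution of $m\approx1/\varepsilon^2$ draws from a base prediction $p$. Every acceptance probability is then roughly a polynomial of degree $m$ in $p$. We show that it is close to one of degree $\tilde O(\sqrt m)$, and we calibrate $p$ against all such polynomials. ∎

### 3.4 Limitations and implications

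**Limitations.** The lower bounds are conditional and concern constructed Natures. The exponents for loss minimization differ by a polylogarithmic factor. Our algorithm outputs a randomized predictor, and the lower bounds allow this too. The lower bounds require decision makers to take the prediction at face value, up to a small tolerance. Some such restriction is necessary, since low-order digits could otherwise carry $x$ and the whole training set.

**Implications.** At any fixed accuracy, utility can be provided in polynomial time before the losses are known. Accurate rates may require a separate predictor for each decision.

## References

- [Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
- [App13] B. Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. SICOMP 2013.
- [ARR25] N. Amit, O. Reingold, G. Rothblum. Accuracy vs. accuracy: Computational tradeoffs between classification rates and utility. arXiv, 2025.
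- [BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
- [CGK+26] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala. Multigroup fairness and omniprediction: Separations and equivalences. arXiv:2610.07374.
- [Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- [DDS15] A. De, I. Diakonikolas, R. Servedio. Learning from satisfying assignments. SODA 2015; arXiv:1211.1722.
- [DKR+22] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Beyond Bernoulli. ALT 2022.
- [DNR+09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- [FP26] G. Farina, J. Perdomo. Defensive generation. arXiv:2602.21390.
- [FPV15] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC 2015.
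- [GHK+23] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
- [GHR24] P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT 2024.
- [GKR+22] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
- [GKSZ22] P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT 2022.
- [GLR10] V. Guruswami, J. Lee, A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. Combinatorica 2010.
- [GSTT26] P. Gopalan, K. Stavropoulos, K. Talwar, P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML 2018.
- [HTY26] L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.
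- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SICOMP 2008.
- [KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
- [LPS88] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica 1988.
- [LV10] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory 2010.
- [Mon15] A. Montanaro. Quantum speedup of Monte Carlo methods. Proc. R. Soc. A 2015.
- [ROK26] J. Rivkin, P. Okoroafor, M. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399.
- [Rom90] J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC 1990.
- [SS96] M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inf. Theory 1996.
- [TWWZ25] J. Tang, J. Wu, Z. S. Wu, J. Zhang. Dimension-free decision calibration for nonlinear loss functions. arXiv:2504.15615.
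- [UV11] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC 2011.
- [ZKS+21] S. Zhao, M. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions. NeurIPS 2021.

## A Appendix roadmap

Appendix B fixes notation and states the assumptions and tools. Appendix C proves the lower bound for decision-accuracy. Appendices D and E prove the lower and upper bounds for loss minimization. These three can be read independently. Appendix F proves three auxiliary lemmas.

## B Preliminaries

### B.1 Losses and decision rules

We identify a loss with its *gain vector* $v\in[-1,1]^k$, where $v_t=\ell(t,0)-\ell(t,1)$. Every vector in this cube arises from a loss. Up to a term independent of $h$, the expected loss of an action function $h$ is the negative of its *gain* $\mathbb E[\langle v,R^*(x)\rangle h(x)]$. The loss-minimizing rule is $\rho^*_v(y)=\mathbb 1[\langle v,y\rangle>0]$. We call action $1$ "accept".

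**Definition B.1** (Faithful rules). A family of randomized rules $(\rho_v)$, fixed before learning, is *$\lambda$-faithful* if $\rho_v(y)=\rho_v^*(y)$ whenever $|\langle v,y\rangle|>\lambda$.

This includes the exact rules and their smoothings over a window of half-width $\lambda$. Omniprediction for such a family is defined with $\rho_v$ in place of $\rho_v^*$. Expectations over $x$ include the coins of $\tilde R$. A learner's running time includes the time to evaluate its predictor, and the rule, on one input. We write $\mathcal H_1$ for the class of action functions that depend on at most one Boolean feature.

### B.2 Hardness assumptions

One-way functions imply signature schemes that are existentially unforgeable under chosen-message attack [Rom90]. Signing can be made deterministic with a pseudorandom function.

A *$d$-sparse sample* for $s\in\{\pm1\}^n$ is $(i_1,\dots,i_d,\ \nu\prod_js_{i_j})$. The indices are independent and uniform in $[n]$, and $\nu\in\{\pm1\}$ is independent noise of mean $1/2$.

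**Assumption B.2** (Sparse LPN). There is $c_0>0$ such that the following holds for every sufficiently large constant $d$ and all sufficiently large $n$. No circuit of size $n^{c_0d}$ recovers a uniform $s$ from $d$-sparse samples with probability $1/3$.

Assumptions of this kind go back to [Ale03]. Known polynomial-time algorithms need about $n^{d/2}$ samples, and statistical-query and sum-of-squares lower bounds support this threshold [FPV15, KMOW17].

A *partite sample* for $S\in\{\pm1\}^{[d]\times[n]}$ is defined in the same way, with label $\nu\prod_jS_{j,i_j}$. Write $S_A=\prod_{(j,i)\in A}S_{j,i}$.

**Lemma B.3.** *Under Assumption B.2, the following holds for large $d$ and then large $n$. Let $B$ be a randomized circuit of size at most $n^{c_0d/2}$, with output in $[-1,1]$, that reads partite samples for a uniform $S$. Then $|\mathbb E[B\cdot S_A]|\le n^{-3}$ whenever $1\le|A|<n$.*

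### B.3 Codes

**Fact B.4** (Expander codes [LPS88, SS96]). *There are a constant $\Delta\ge3$ and a linear code $C_0\subseteq\mathbb F_2^\Delta$ of rate at least $2/3$ and distance at least $\Delta/20$ with the following property. For every $d$, one can construct in time $\mathrm{poly}(d)$ a $\Delta$-regular graph with $N$ vertices and $M=N\Delta/2$ edges, where $3d\le M=O(d)$. All nontrivial eigenvalues of its normalized adjacency matrix $\mathsf A$ have absolute value at most $1/160$.*

A *codeword* assigns bits to the edges so that the bits at each vertex lie in $C_0$. Codewords form a space of dimension at least $M-N\Delta/3\ge d$. We fix a linear encoding of $d$-bit messages in which the message appears on edges $e_1,\dots,e_d$.

For 4-wise independent uniform signs $a$ and any real vector $g$, Hölder's inequality applied to the second and fourth moments gives

$$\mathbb E|\langle a,g\rangle|\ge\|g\|_2/\sqrt3.\tag{1}$$

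The next lemma is a form of Kashin's representation [LV10].

**Lemma B.5.** *Let $\Gamma=\lceil\sqrt{3M}\rceil$. There is a multiset $\mathcal A\subseteq\{\pm1\}^M$ of size $O(M^2)$ such that every $z\in\{\pm1\}^M$ has a function $f_z:\mathcal A\to[-1,1]$ with $\mathbb E_{a\in\mathcal A}[f_z(a)\,a]=z/\Gamma$.*

## C When reuse contradicts accuracy of decisions

Let $x$ be uniform in $\{0,1\}^n$, and let $\mathcal C$ consist of the $2n$ groups $\{x:x_i=b\}$.

**Theorem C.1** (Reusable decision-accuracy is infeasible). *Assume one-way functions exist, and fix $\gamma\in(0,1/2)$. There is a polynomial-time generator of instances, each consisting of $k=\mathrm{poly}(n)$ types, a circuit for $R^*$, and a list $\mathcal L$ of $\mathrm{poly}(n)$ losses, with the following property for some $\lambda=1/\mathrm{poly}(n)$.*

*Fix any $\lambda$-faithful rules and any polynomial-time learner that receives $\mathcal L$ and rich examples. The probability that its output is $(\mathcal C,1/2-\gamma)$-MAD for all $\rho_v$ with $v\in\mathcal L$ is negligible.*

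*Proof.* Put $\eta=\gamma/4$ and $q=\lceil800/\eta\rceil$. Asymptotic notation refers to $n\to\infty$ with $\gamma$ fixed.

**Nature.** Generate a key pair for a deterministic signature scheme on $n$-bit messages. Write verification as a circuit of fan-in two with $d$ wires, the first $n$ of which carry the message. Let $z(x)$ be the codeword encoding all wire values when the signature of $x$ is verified. It satisfies three kinds of *constraints*, each on at most $\Delta$ edges:

- the bits at each vertex lie in $C_0$;
- each gate is computed correctly;
- the output is $1$.

A type is a pair $(I,\alpha)$. Here $I$ is a set of at most $q+\Delta$ edges, and $\alpha\in\{0,1\}^I$ violates no constraint contained in $I$. For any other $\alpha$, we read $y_{I,\alpha}$ as $0$. Let $K$ be the number of sets $I$. The label $R^*(x)$ puts mass $1/K$ on each $(I,z(x)|_I)$.

**Consistency checks.** Let $L(y)\in\mathbb R^Q$ list the linear forms

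$$y_{I,\alpha}-y_{I\cup\{e\},\alpha0}-y_{I\cup\{e\},\alpha1}\qquad(|I|<q+\Delta,\ e\notin I).$$

They all vanish on $R^*(x)$.

Let $g$ be uniform in $\{1,\dots,\lceil2/\eta\rceil\}^Q$. For any $L\in\mathbb R^Q$, condition on all coordinates of $g$ except one where $|L|$ is largest. This gives $\Pr[|\langle g,L\rangle|<\|L\|_\infty/2]\le\eta/2$. Slabs have VC dimension $O(Q)$. Hence, except with probability $2^{-n}$, a sample $\mathcal G$ of $\mathrm{poly}(n)$ such vectors satisfies

$$\Pr_{g\in\mathcal G}\big[|\langle g,L\rangle|<\|L\|_\infty/2\big]\le\eta\qquad\text{for all }L\in\mathbb R^Q.\tag{2}$$

The generator draws $\mathcal G$, and we assume (2). Put $V_g(y)=\langle g,L(y)\rangle$.

**Losses.** Set $\omega=N^{-\Delta}$ and $\zeta=\omega/(KN)$. For $i\in[n]$, a bit $b$, a set $J$ of at most $q$ edges and $T\subseteq\{0,1\}^J$, define

$$W_{i,b,J,T}(y)=y_{\{e_i\},1-b}+\sum_{\alpha\in T}y_{J,\alpha}\ \ge 0 .$$

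For each such $W$, each $g\in\mathcal G$ and each sign $\sigma$, include in $\mathcal L$ the gain vector with

$$\langle v,y\rangle=\big(\zeta/2-W(y)-\sigma V_g(y)\big)/Z\qquad(y\in\mathcal Y).$$

Here $Z=\mathrm{poly}(n)$ is large enough that $\|v\|_\infty\le1$. Let $\lambda=\zeta/(4Z)$. Then $\rho_v$ accepts if $W+\sigma V_g\le0$ and rejects if $W+\sigma V_g\ge\zeta$.

We draw a random test as follows. The indices $i,g,\sigma$ are uniform. The set $J$ consists of $q$ independent uniform edges. The set $T$ contains each assignment to $J$ independently with probability $\eta$.

The next claim decodes a prediction by conditioning on a few of its values, in the spirit of [BRS11].

**Claim C.2.** *Suppose $y\in\mathcal Y$ satisfies $\|L(y)\|_\infty<2\zeta$ and $\Pr_{J,T}[\sum_{\alpha\in T}y_{J,\alpha}<2\zeta]\ge1/2$. For large $n$, one can compute in polynomial time an assignment $z'$ that satisfies every constraint and has $y_{\{e\},z'_e}\ge2\zeta$ for every edge $e$.*

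*Proof.* Write $\mu(\alpha)=Ky_{I,\alpha}$. Sum $\mu$ over the extensions of $\alpha$ to any superset of $I$ of size at most $q+\Delta$. The result is $\mu(\alpha)\pm O(K\zeta)=\mu(\alpha)\pm o(\omega)$. Since $y$ sums to $1$, it follows that the empty assignment has $\mu=1\pm o(\omega)$.

Call $(I,\alpha)$ *heavy* if $|I|\le q$ and $\mu(\alpha)\ge3^{-q-1}$. For such $\alpha$, put $\delta_e=\min_b\mu(\alpha,e\mapsto b)$ for $e\notin I$, and $\delta_e=0$ for $e\in I$. Call $e$ *free* if $\delta_e\ge\omega$.

*Step 1: some heavy $\alpha$ has fewer than $M/800$ free edges.* Suppose not. Reveal the edges of $J$ one at a time, always extending the current assignment by its heavier value. Each step retains at least a third of the mass, so the assignment stays heavy. Each new edge is therefore free with conditional probability at least $1/800$.

At a free step, take the other value instead, and then extend greedily to all of $J$. This gives an assignment with $\mu\ge\omega3^{-q}>2K\zeta$. Different free steps give different assignments, and the event in the claim requires $T$ to avoid them all. Its probability is thus at most $(1-\eta/800)^q<1/2$, a contradiction. We find such an $\alpha$ by enumeration.

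*Step 2: for this $\alpha$, every $\delta_e$ is $o(1)$.* Suppose $\delta_e\ge\theta\ge\omega$, and let $u$ be an endpoint of $e$. Extend $\alpha$ to the edges at $u$. There are two extensions that differ at $e$, each of mass at least $(\theta-o(\omega))/2^\Delta$. Both restrict to words of $C_0$ at $u$, so they differ on at least $\Delta/20$ edges at $u$. Each of these edges has $\delta\ge\theta/2^{\Delta+1}$.

Let $F_j=\{e:\delta_e\ge2^{(\Delta+1)j}\omega\}$, and let $U_j$ be the set of vertices with at least $\Delta/20$ edges in $F_j$. The sets $U_j$ decrease, and $|U_0|\le40|F_0|/\Delta<N/40$. By the previous paragraph, both endpoints of every edge in $F_{j+1}$ lie in $U_j$. The expander mixing lemma gives

$$\frac{|U_{j+1}|}{20}\le\frac{|U_{j+1}||U_j|}{N}+\frac{\sqrt{|U_{j+1}||U_j|}}{160}.$$

Hence $|U_{j+1}|\le|U_j|/16$, and $F_j$ is empty at $j=\lceil\log_{16}N\rceil+1$. So every $\delta_e$ is $O(N^{(\Delta+1)/4}\omega)=o(1)$.

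*Step 3: decoding.* Extend $\alpha$ to $z'$ by giving each edge its heavier value. For any set $B$ of at most $\Delta$ edges, a union bound gives $\mu(\alpha,z'|_B)\ge\mu(\alpha)-o(1)>0$. This assignment is therefore a type, so $z'$ satisfies every constraint. Taking $B=\{e\}$ gives $\mu(e\mapsto z'_e)\ge3^{-q-1}-o(1)>2K\zeta$. ∎

**Accurate rates give decodable predictions.** Let $\tilde R$ satisfy the MAD guarantee. Draw a uniform $x$ and a random test, and set $b=x_i$. This is the same as first drawing the test with a uniform $b$, and then drawing $x$ from the group $\{x_i=b\}$. Nature passes with probability at least $1-\eta$. So $y=\tilde R(x)$ passes with probability at least $1/2+3\eta$.

Call $(x,y)$ *good* if both of the following hold:

1. $|V_g(y)|<\zeta$ for more than an $\eta$ fraction of $g\in\mathcal G$.
2. $\Pr_{i,J,T}[W_{i,x_i,J,T}(y)<2\zeta]\ge1/2+\eta$.

If $|V_g|\ge\zeta$, one of the two signs $\sigma$ rejects, because $W\ge0$. If $|V_g|<\zeta$, acceptance requires $W<2\zeta$. A pair that is not good therefore passes with probability at most $1/2+\eta$. It follows that $(x,\tilde R(x))$ is good with probability at least $2\eta$.

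For a good pair, condition 1 and (2) give $\|L(y)\|_\infty<2\zeta$, and condition 2 gives the other hypothesis of Claim C.2. The decoded $z'$ contains a message $x'$ with a valid signature. Moreover, $x'_i=x_i$ whenever $y_{\{e_i\},1-x_i}<2\zeta$. So $x'$ agrees with $x$ on at least a $1/2+\eta$ fraction of coordinates.

**The forger.** Given the verification key, build $\mathcal L$ and use the signing oracle to produce training examples. Run the learner, evaluate $\tilde R$ on a fresh $x$, and decode. By Hoeffding's inequality, the probability that some training message has agreement $1/2+\eta$ with $x$ is at most $\mathrm{poly}(n)e^{-2\eta^2n}$. A learner that succeeds with probability $p$ thus yields a forgery with probability at least $2\eta p-\mathrm{negl}(n)$. Hence $p$ is negligible. ∎

**Remark C.3** (Sharpness). Each of the following relaxations makes the task feasible.

- *Error $1/2+\gamma$.* Output a random training label, ignoring $x$. With $O(\log|\mathcal L|/\gamma^2)$ examples, this matches every population-wide rate to within $\gamma$. The rate on a group of mass $1/2$ is within $1/2$ of the population-wide rate.
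- *One exact rule.* Learn a multi-accurate predictor of the bit $\rho^*_v(R^*(x))$. Sample that bit, and output a fixed label on which the rule takes that value.
- *Smooth rules.* Suppose acceptance probabilities are $\Lambda$-Lipschitz in $\langle v,y\rangle$. Treat a tuple of $m$ draws from $R^*(x)$ as one type, and learn a multi-accurate predictor for it. Output the empirical distribution of a sampled tuple. Sampling adds error at most $\Lambda/\sqrt m$, so this is efficient for constant $\Lambda$ and constant error.
- *Unbounded time.* Any signing key consistent with polynomially many examples generalizes, by Occam's razor.

## D When reuse makes loss minimization hard

**Theorem D.1** (Lower bound for omniprediction). *Under Assumption B.2, there is $c>0$ such that the following holds for every sufficiently small constant $\varepsilon>0$ and all $\varepsilon$-faithful rules. No learner running in time*

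$$k^{\,c/(\varepsilon\log^{3/2}(1/\varepsilon))}$$

*outputs an $(\mathcal H_1,\varepsilon)$-omnipredictor with probability $2/3$ for all large $k$ and every Nature with $k$ types and at most $k$ Boolean features.*

Put $\bar\varepsilon=16\varepsilon\ln(1/\varepsilon)$. Let $d$ be the largest integer with $d\equiv1\pmod4$ and $d\le c_1/(\varepsilon\log^{3/2}(1/\varepsilon))$. The small absolute constant $c_1$ is chosen below. Let $n$ be a large power of two. In this appendix, $O(\cdot)$ hides absolute constants, and $o(1)$ refers to $n\to\infty$ with $d$ fixed.

### D.1 The hard Nature

Identify $[n]$ with $\mathbb F_2^{\log n}$. Given $(i_1,\dots,i_d)\in[n]^d$, encode each of the $\log n$ bit positions with the expander code. This assigns a symbol $Z_e\in[n]$ to each edge, with $Z_{e_j}=i_j$. Fix an endpoint $u_j$ of each $e_j$.

A *view* at a vertex assigns symbols to its edges so that every bit position lies in $C_0$. Distinct views differ on at least $\Delta/20$ edges. Also fix a code $\mathsf c:[n]\to\{\pm1\}^r$ with relative distance at least $1/4$ and $r=O(\log n)$.

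To draw an individual, choose $i_1,\dots,i_d$ uniformly. The features are the bits $x_{e,l}=\mathsf c(Z_e)_l$, followed by $n$ further uniform bits.

Nature is specified by a secret $S\in\{\pm1\}^{[d]\times[n]}$ and a noise function $\nu:\mathcal X\to\{\pm1\}$. Put

$$\Pi(x)=\prod_jS_{j,i_j},\qquad U(x)=\sum_jS_{j,i_j},\qquad b(x)=\nu(x)\Pi(x).$$

The label $R^*(x)$ gives mass $1/3$ to each of three blocks of types.

1. **Bit block.** The types are $+$ and $-$. The mass lies on $b(x)$.
2. **View block.** The types are pairs $(u,\omega)$ of a vertex and a view. The vertex is uniform, and $\omega$ is the true view of $Z$ at $u$.
3. **Sketch block.** The types are pairs $(a,w)\in\mathcal A\times\{\pm1\}^r$. The vector $a$ is uniform. Given $a$, the bits $w_l$ are independent with means $f_{x_{\cdot,l}}(a)$, as in Lemma B.5.

For large $n$ we have $k=n^{O(1)}$, and there are at most $k$ features.

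From a prediction $y$ we read off the following linear statistics:

$$q=3(y_+-y_-),\qquad P_u(\omega)=3Ny_{u,\omega},\qquad m_u=\sum_\omega P_u(\omega),$$

$$m_{u,e,l}=\sum_\omega P_u(\omega)\,\mathsf c(\omega_e)_l,\qquad \hat x_{e,l}=3\Gamma\sum_{a,w}y_{a,w}\,a_ew_l .$$

Here $(u,e)$ ranges over incident vertex-edge pairs. At $y=R^*(x)$ we have $q=b$, $m_u=1$ and $m_{u,e,l}=\hat x_{e,l}=x_{e,l}$.

From now on, evaluate these statistics at $y=\tilde R(x)$. Define

$$\xi_{j,i}=\sum_{\omega:\ \omega_{e_j}=i}P_{u_j}(\omega)-\mathbb 1[i=i_j],\qquad \Xi=2M|q|+\|\xi\|_2 .$$

The vector $\xi$ measures the distortion of the indices. Both $\xi$ and $\Xi$ are computable from $x$ and $\tilde R(x)$ alone, and $\Xi=O(d)$ always.

### D.2 An omnipredictor must report the indices

The two lemmas here hold for every $S$, every $\nu$ and every $(\mathcal H_1,\varepsilon)$-omnipredictor $\tilde R$.

**Lemma D.2.** *Let $v\in\mathbb R^k$ be such that $\langle v,R^*(x)\rangle$ depends on at most one feature. Then $\mathbb E|\langle v,\tilde R(x)-R^*(x)\rangle|\le\bar\varepsilon\|v\|_\infty$.*

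*Proof.* Scale so that $\|v\|_\infty=1$. Let $a$ be one of the at most two values of $\langle v,R^*\rangle$, and let $\theta>4\varepsilon$. Consider the event that $\langle v,R^*\rangle=a$ and $\langle v,\tilde R\rangle\ge a+\theta$. It is empty unless $a+\theta\le1$. In that case $v'=\frac12(v-(a+\theta/2)\mathbf 1)$ is a gain vector.

The Bayes-optimal action function for $v'$ lies in $\mathcal H_1$, and the excess loss over it is nonnegative at every $x$. On the event, the rule accepts and incurs excess loss $\theta/4$. So the event has probability at most $4\varepsilon/\theta$.

Summing over both values and both directions gives $\Pr[|\langle v,\tilde R-R^*\rangle|\ge\theta]\le\min(1,16\varepsilon/\theta)$. Integrate over $\theta\in[0,2]$. ∎

**Lemma D.3.** $\mathbb E\|\xi\|_2=O(\bar\varepsilon\,d\sqrt{\log d})$.

*Proof.* We first show that, for every $l$,

$$\mathbb E|\hat x_{e,l}-x_{e,l}|=O(\bar\varepsilon\sqrt d)\ \text{ for each }e,\qquad \mathbb E\|(m_u-1)_u\|_2=O(\bar\varepsilon d),$$

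$$\mathbb E\|(m_{u,e,l}-\hat x_{e,l})_{u,e}\|_2=O(\bar\varepsilon d\sqrt{\log d}).\tag{3}$$

The first bound is Lemma D.2 applied to $\hat x_{e,l}$. For the second, apply the lemma to $\sum_ug_um_u$, average over uniform signs $g$, and use (1).

For the third, do the same with $\sum_{u,e}g_{u,e}(m_{u,e,l}-\hat x_{e,l})$, which vanishes on $R^*$. Its coefficients are at most $6M$ in absolute value on the view block, and at most $3\Gamma\max_{a\in\mathcal A}|\sum_{u,e}g_{u,e}a_e|$ on the sketch block. Since $|\mathcal A|=O(M^2)$, the latter has expectation $O(M\sqrt{\log M})$ over $g$.

Now let $\beta_u$ be the $P_u$-mass of the incorrect views at $u$. With $\mathrm{dist}$ denoting relative Hamming distance, define

$$\delta_{u,e}=\sum_\omega P_u(\omega)\,\mathrm{dist}\big(\mathsf c(\omega_e),\mathsf c(Z_e)\big)=\frac1{2r}\sum_l(m_u-x_{e,l}m_{u,e,l}),$$

$$\hat\delta_e=\frac1{2r}\sum_l(1-x_{e,l}\hat x_{e,l}),\qquad \eta_{u,e}=\delta_{u,e}-\hat\delta_e .$$

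By (3) and the triangle inequality,

$$\mathbb E\|\hat\delta\|_1=O(\bar\varepsilon d^{3/2}),\qquad\mathbb E\|\eta\|_2=O(\bar\varepsilon d\sqrt{\log d}).\tag{4}$$

Clearly $\delta_{u,e}\le\beta_u$. The distances of the two codes give

$$\frac{\beta_u}{80}\le\frac1\Delta\sum_{e\ni u}\delta_{u,e}.\tag{5}$$

Summing (5) over $u$ gives $\|\beta\|_1=O(\|\hat\delta\|_1+\sqrt d\,\|\eta\|_2)$.

Expansion converts this into an $\ell_2$ bound, as in the spreading argument of [GLR10]. For an edge $e=uu'$ we have $\delta_{u,e}\le\beta_{u'}+|\eta_{u,e}|+|\eta_{u',e}|$. Substituting in (5) and taking norms,

$$\frac{\|\beta\|_2}{80}\le\|\mathsf A\beta\|_2+2\|\eta\|_2\le\frac{\|\beta\|_2}{160}+\frac{\|\beta\|_1}{\sqrt N}+2\|\eta\|_2 .$$

With (4), this yields $\mathbb E\|\beta\|_2=O(\bar\varepsilon d\sqrt{\log d})$. Finally, $\sum_i|\xi_{j,i}|\le2\beta_{u_j}+|m_{u_j}-1|$, and each vertex equals $u_j$ for at most $\Delta$ values of $j$. ∎

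### D.3 Proof of Theorem D.1

Suppose such a learner exists. Draw $S$ uniformly, and draw the values of $\nu$ independently with mean $1/2$. Run the learner on this Nature. We say it *succeeds* if it outputs an omnipredictor, which happens with probability at least $2/3$.

Each individual has mass at most $2^{-n}$, so training individuals repeat with exponentially small probability. Up to this error, the training set can be generated from partite samples for $S$. If $c$ is small enough relative to $c_0c_1$, every circuit below has size at most $n^{c_0d/2}$, and Lemma B.3 applies.

Conditioned on $S$, the training set and the learner's coins, the values of $\nu$ outside the training set remain independent. Let $f:\mathcal X\to[-1,1]$ be determined by these conditioned quantities. Chebyshev's inequality gives

$$\mathbb E_x[bf]=\tfrac12\mathbb E_x[\Pi f]+o(1)\quad\text{with probability }1-o(1).\tag{6}$$

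**Step 1: the predicted bit is nearly unbiased.** Fix a sign $\sigma$ and a power of two $\theta\in(6\varepsilon,1]$. Take the gain vector for which $\langle v,y\rangle=(\sigma q-\theta)/6$, and let $f(x)$ be the probability that $\rho_v(\tilde R(x))$ accepts.

For independent individuals $x,x'$,

$$\mathbb E\big[(\mathbb E_x[\Pi f])^2\big]=\mathbb E[\Pi(x)\Pi(x')f(x)f(x')].$$

Fix $x$ and $x'$ with different index tuples. Then $\Pi(x)\Pi(x')=S_A$ for some $A$ with $1\le|A|\le2d$. By Lemma B.3 the displayed quantity is $o(1)$. With (6), we get $\mathbb E_x[bf]=o(1)$ with probability $1-o(1)$.

On success, comparison with rejecting everyone gives $\mathbb E_x[(\sigma b-\theta)f]/6\ge-\varepsilon$. Hence $\mathbb E_xf\le(6\varepsilon+o(1))/\theta$. The rule accepts whenever $\sigma q\ge2\theta$, so $\Pr_x[|q|\ge2\theta]=O(\varepsilon/\theta)$. Since $|q|\le3$, summing over $\theta$ gives $\mathbb E_x|q|=O(\bar\varepsilon)$.

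Together with Lemma D.3, this gives $\mathbb E_x\Xi=O(\bar\varepsilon d\sqrt{\log d})=O(c_1)$. Choose $c_1$ so that, outside an event of probability $o(1)$, success implies

$$\mathbb E_x\Xi\le10^{-4}.\tag{7}$$

**Step 2: a hidden loss.** Define a gain vector by $v_\pm=\pm1$ on the bit block, $v=0$ on the sketch block, and

$$v_{u,\omega}=-\frac1\Delta\sum_{j:\,u_j=u}S_{j,\omega_{e_j}} .$$

Put $D=2Mq-\langle S,\xi\rangle$. Then

$$\langle v,R^*(x)\rangle=\frac13\Big(b-\frac U{2M}\Big),\qquad\langle v,\tilde R(x)\rangle=\frac{D-U}{6M}.$$

Since $d$ is odd, $|U|\ge1$. Also $1/(12M)>\varepsilon$ for small $\varepsilon$. So the rule takes the action $\mathbb 1[U<0]$ whenever $|D|<|U|/2$.

Let $\tau=2^{1-d}\binom{d-1}{(d-1)/2}\ge1/\sqrt{2d}$. For $d\equiv1\pmod4$, the Fourier coefficients of majority at degrees $1$ and $d$ all equal $\tau$. With probability $1-o(1)$, every row of $S$ has bias $o(1)$. Then

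$$\mathbb E_x[\Pi\,\mathbb 1[U<0]]=-\tau/2+o(1),\qquad\mathbb E_x[-U\,\mathbb 1[U<0]]=d\tau/2+o(1).$$

By (6) and $M\ge3d$, the gain of $\mathbb 1[U<0]$ is at most $\frac13(-\frac\tau4+\frac\tau{12})+o(1)=-\frac\tau{18}+o(1)$.

A successful predictor has gain at least $-\varepsilon$, and true gains are at most $1$ in absolute value. Since $\varepsilon\sqrt d\to0$ as $\varepsilon\to0$, outside an event of probability $o(1)$ success implies

$$\Pr_x\big[|D|\ge|U|/2\big]\ge\frac\tau{18}-\varepsilon-o(1)\ge\frac1{30\sqrt d}.\tag{8}$$

**Step 3: an efficient learner cannot aim its errors.** The indicator of $|D|\ge|U|/2$ is at most

$$\Phi=\begin{cases}1&\text{if }\Xi\ge\min(|U|,\sqrt d),\\ 4D^2/U^2&\text{otherwise.}\end{cases}$$

Hold $x$ and the prediction fixed, and regard $\Phi$ as a function of $S$. We claim that its mean $\hat\Phi(\emptyset)$ over a uniform $S$ is at most $40\,\Xi/\sqrt d$. This is clear if $\Xi\ge\sqrt d$, so assume otherwise.

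Conditioned on $|U|=h$, the vector $S$ has mean zero. Its covariance matrix has eigenvalues $1$, $h^2/d$ and $(d-h^2/d)/(d-1)\le2$. Hence $\mathbb E[D^2\mid|U|=h]\le\Xi^2(2+h^2/d)$. Also $\Pr[|U|=h]\le2/\sqrt d$, and $\sum_{h>\Xi}\Xi^2/h^2\le2\Xi$ over positive integers $h$. Therefore

$$\hat\Phi(\emptyset)\le\frac{2\Xi}{\sqrt d}+\frac{32\,\Xi}{\sqrt d}+\frac{4\Xi^2}d\le\frac{40\,\Xi}{\sqrt d}.$$

Let $G$ indicate that the average of $\Xi$ over $n$ fresh individuals is at most $2\cdot10^{-4}$. Computing $G$ needs no labels. By (7) and (8), with all randomness included,

$$\mathbb E[G\Phi]\ge\Big(\frac23-o(1)\Big)\frac1{30\sqrt d}>\frac{0.02}{\sqrt d}.\tag{9}$$

On the other hand, expand $\Phi=\sum_A\hat\Phi(A)S_A$. For fixed $x$, each $A$ that can occur is a subset of $\{(j,i_j):j\in[d]\}$ together with at most two other positions. There are at most $2^d(dn)^2$ such sets. Each coefficient is bounded in terms of $d$ alone, and is efficiently computable from $x$ and the prediction.

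Apply Lemma B.3 to $G\hat\Phi(A)$, rescaled to $[-1,1]$, for each fixed $x$ and each nonempty $A$. These terms contribute $o(1)$ in total. The average defining $G$ concentrates, so $\mathbb E[G\Xi]\le3\cdot10^{-4}+o(1)$. Thus

$$\mathbb E[G\Phi]\le\frac{40\,\mathbb E[G\Xi]}{\sqrt d}+o(1)\le\frac{0.012}{\sqrt d}+o(1),$$

which contradicts (9). ∎

## E Translating low-degree calibration to loss minimization

**Theorem E.1** (Upper bound for omniprediction). *Let $k\ge2$ and $\varepsilon\le1/2$, and let $\mathcal H$ be a list of circuits of total size $s$. With probability at least $2/3$, one can learn a randomized $(\mathcal H,\varepsilon)$-omnipredictor for the exact rules $\rho^*_v$ in time $\mathrm{poly}(s)\cdot k^{O(\log^2(1/\varepsilon)/\varepsilon)}$.*

We use the following approximation lemma.

**Lemma E.2.** *Let $K\ge1$ and $\eta\in(0,1/2)$. Let $z\in\mathbb C$ satisfy $\mathrm{Re}\,z\ge0$ and $|z|^2\le K(1+\mathrm{Re}\,z)$. On $b\in[0,1]$, the function $e^{-zb}$ is within $\eta$ of a polynomial of degree $D=O(\sqrt K\log(K/\eta))$ with coefficients of modulus $2^{O(D)}$.*

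*Proof of Theorem E.1.* It suffices to obtain error $O(\varepsilon)$. Put $m=\lceil\varepsilon^{-2}\rceil$ and $m'=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. Estimate $\mu=\mathbb E R^*(x)$ by some $\hat\mu\in\mathcal Y$ with $\|\hat\mu-\mu\|_1\le\varepsilon$.

**The reported prediction.** Given a base prediction $p\in\mathcal Y$, independently draw:

- counts $N_t\sim\mathrm{Poisson}(mp_t)$ for $t\in[k]$;
- types $t_1,\dots,t_{m'}\sim\hat\mu$;
- weights $\lambda_1,\dots,\lambda_{m'}$ uniform in $(0,1/m']$.

Let $Y=\sum_tN_t\mathbf e_t+\sum_j\lambda_j\mathbf e_{t_j}$, where $\mathbf e_t$ is the $t$-th unit vector, and report $Y/\|Y\|_1$. The rule $\rho_v^*$ accepts with probability $F_v(p)=\Pr[\langle v,Y\rangle>0]$. A variance bound gives

$$\mathbb E\big|\langle v,Y\rangle/m-\langle v,p\rangle\big|\le m^{-1/2}+m^{-1}\le2\varepsilon.\tag{10}$$

If $\sum_t\mu_t|v_t|\le3\varepsilon$, all action functions have gains within $3\varepsilon$ of each other. We may therefore restrict attention to the other gain vectors. For these, $\hat\mu\{t:|v_t|\ge\varepsilon\}\ge\varepsilon$.

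**Claim E.3.** *On $\mathcal Y$, each such $F_v$ is within $4\varepsilon$ of a polynomial of degree $D=O(\log^2(1/\varepsilon)/\varepsilon)$ whose coefficients have total absolute value $k^{O(D)}$.*

*Proof.* Write $F_v(p)=\mathbb E\,G(\sum_tN_tv_t)$, where $G(a)=\Pr[a+\sum_j\lambda_jv_{t_j}>0]$. With probability at least $1-\varepsilon$, some $|v_{t_j}|$ is at least $\varepsilon$. Given such types, the sum $\sum_j\lambda_jv_{t_j}$ has density at most $m'/\varepsilon$. So $G$ is within $\varepsilon$ of an $(m'/\varepsilon)$-Lipschitz function with values in $[0,1]$.

Extend that function from $[-2m,2m]$ by reflection to a periodic one. Its Fejér mean of some order $J=\mathrm{poly}(1/\varepsilon)$ is within $\varepsilon$ of it, takes values in $[0,1]$, and has coefficients of modulus at most $1$. Also $|\sum_tN_tv_t|\le2m$ except with probability $1/m$. By the Poisson characteristic function, $F_v$ is therefore within $3\varepsilon$ of a combination, with these coefficients, of $2J+1$ functions of the form

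$$\Psi(p)=\exp\Big(-m\sum_tp_t(1-e^{\mathrm i\theta_t})\Big),\qquad\theta\in[-\pi,\pi]^k .$$

We factor $\Psi$ by scale, adapting the dyadic splitting used in quantum mean estimation [Mon15]. Let $T_0=m^{-1/2}$. The *scale* of type $t$ is the least $T\in\{T_0,2T_0,4T_0,\dots\}$ with $|\theta_t|\le T$. Note that $T<2\pi$. For each scale $T$ and sign $\sigma$, put

$$b_{T,\sigma}(p)=\sum_tp_t\frac{|\sin\theta_t|}T,\qquad z_{T,\sigma}=\frac{mT^2}4\,\mathbb 1[T>T_0]-\mathrm i\sigma mT .$$

The sum is over types of scale $T$ whose $\theta_t$ has sign $\sigma$. If $T>T_0$, these types satisfy $1-\cos\theta_t\ge|\theta_t\sin\theta_t|/2\ge T|\sin\theta_t|/4$. Hence

$$\Psi(p)=e^{-2m\,b_0(p)}\prod_{T,\sigma}e^{-z_{T,\sigma}b_{T,\sigma}(p)},$$

where $b_0$ collects the remaining real part. Both $b_0$ and the $b_{T,\sigma}$ are linear forms with coefficients in $[0,1]$.

There are $O(\log m)$ factors. Each has modulus at most $1$ on $\mathcal Y$ and satisfies the hypothesis of Lemma E.2 with $K=16m$. Approximate each to within a sufficiently small $\mathrm{poly}(\varepsilon)$, multiply, sum over the $2J+1$ terms, and take the real part. The degree is $O(\sqrt m\log^2(1/\varepsilon))$. Expanding the linear forms gives the coefficient bound. ∎

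**The base predictor.** Let $\alpha=k^{-CD}$ for a large constant $C$. Let $\mathcal F$ consist of the functions $h(x)$ for $h\in\mathcal H$ and the monomials in $p$ of degree at most $D$. We learn $p:\mathcal X\to\mathcal Y$ such that

$$\big|\mathbb E\big[f(x,p(x))\,(R^*_t(x)-p_t(x))\big]\big|\le\alpha\qquad\text{for all }f\in\mathcal F,\ t\in[k].\tag{11}$$

The boosting procedure of [HKRR18, GKSZ22] does this. In each round, estimate all these expectations to within $\alpha/4$ from fresh examples. If an estimate exceeds $3\alpha/4$ in absolute value, add $\pm(\alpha/2)f\,\mathbf e_t$ to $p$ with the matching sign, and project onto $\mathcal Y$. This lowers $\mathbb E\|R^*-p\|_2^2$ by at least $\alpha^2/4$. There are thus $O(\alpha^{-2})$ rounds, and the total time is $\mathrm{poly}(s)\,k^{O(D)}$.

**The excess loss.** As in [GHK+23], the excess loss relative to $h\in\mathcal H$ equals

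$$\mathbb E\big[\langle v,p\rangle(h-F_v(p))\big]+\mathbb E\big[\langle v,R^*-p\rangle h\big]-\mathbb E\big[\langle v,R^*-p\rangle F_v(p)\big].$$

Whenever the report and $p$ lead to different actions, $|\langle v,p\rangle|\le|\langle v,Y\rangle/m-\langle v,p\rangle|$. So the first term is at most $2\varepsilon$, by (10). The second is at most $k\alpha$, by (11). The third is at most $8\varepsilon+k^{O(D)}\alpha$ in absolute value, by Claim E.3 and (11). For large $C$, the total is $O(\varepsilon)$, simultaneously for all $v$ and $h$.

Finite precision suffices throughout. Rounding $p$ within $\mathcal Y$ to $O(\log(k/\alpha))$ bits preserves the progress per round up to a constant factor. Sampling the counts to within total variation $\varepsilon$, and the weights on a $\mathrm{poly}(\varepsilon)$ grid, changes $F_v$ by $O(\varepsilon)$, by the density bound above. ∎

## F Deferred proofs

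**Proof of Lemma B.3.** We rerandomize the samples, as in search-to-decision reductions for local functions [App13]. Suppose $\beta=\mathbb E[BS_A]$ satisfies $|\beta|>n^{-3}$. Given $d$-sparse samples for $s$, fix permutations $\pi_1,\dots,\pi_d$ of $[n]$ and draw a uniform $S'\in\{\pm1\}^{[d]\times[n]}$. In each sample, replace $i_j$ by $i_j'=\pi_j^{-1}(i_j)$, and multiply the label by $\prod_jS'_{j,i_j'}$.

The results are partite samples for the uniform secret $S_{j,i}=s_{\pi_j(i)}S'_{j,i}$. Hence

$$\mathbb E[B\cdot S'_A]=\beta\prod_{(j,i)\in A}s_{\pi_j(i)} .$$

With $n^7$ independent repetitions we learn the sign of this quantity, except with probability $e^{-\Omega(n)}$.

Since $1\le|A|<n$, some row $j$ has positions $(j,i')\in A$ and $(j,i'')\notin A$. For each $i\neq1$, run the procedure with $(\pi_j(i'),\pi_j(i''))=(1,i)$, and again with these two values swapped. The product of the two signs is $s_1s_i$. Guessing $s_1$ recovers $s$ with probability $1/2-o(1)$. The circuit has size $n^{c_0d/2+O(1)}$, contradicting Assumption B.2 for large $d$. ∎

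**Proof of Lemma B.5.** Let $\mathcal A$ be the standard 4-wise independent sample space of size $O(M^2)$. The set $\{\mathbb E_a[f(a)a]:\|f\|_\infty\le1\}$ is compact and convex, with support function $g\mapsto\mathbb E_a|\langle a,g\rangle|$. By (1), it contains the Euclidean ball of radius $1/\sqrt3$. That ball contains $z/\Gamma$. ∎

**Proof of Lemma E.2.** Write $z=z_1+\mathrm iz_2$. The hypothesis gives $z_1\le K+1$ and $z_2^2/(1+z_1)\le K$. The function $g(\phi)=\exp(-z\sin^2(\phi/2))$ is entire, even and $2\pi$-periodic.

On the strip $|\mathrm{Im}\,\phi|\le K^{-1/2}$, write $w=\sin(\phi/2)=w_1+\mathrm iw_2$. Then $|w_1|\le2$ and $|w_2|\le K^{-1/2}$. Using $2|z_2w_1w_2|\le(1+z_1)w_1^2+z_2^2w_2^2/(1+z_1)$, we get

$$\mathrm{Re}(zw^2)=z_1(w_1^2-w_2^2)-2z_2w_1w_2\ge-w_1^2-(z_1+K)w_2^2\ge-7 .$$

So $|g|\le e^7$ on the strip. Shifting the contour of integration bounds its $j$-th cosine coefficient by $2e^7e^{-j/\sqrt K}$. Truncating the series at $D=O(\sqrt K\log(K/\eta))$ leaves error at most $\eta$.

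Finally, substitute $b=\sin^2(\phi/2)$. Then $\cos j\phi$ is the $j$-th Chebyshev polynomial evaluated at $1-2b$, and its coefficients in $b$ are $2^{O(j)}$. ∎
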